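# WORST-CASE RATES OF MEMORY GRADIENT METHODS WITH EXACT SEARCH: TWO TERMS BEAT THREE FOR LARGE CONDITION NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract** The super-memory gradient method minimizes exactly over the span of the current gradient and the last $m$ steps. Let $r_m(\kappa)$ be its worst asymptotic rate for function values, without restarts, on smooth strongly convex functions of condition number $\kappa$. For each fixed $m\ge1$, examples in $R^{m+2}$ show that $r_m=1-(4+o(1))/\kappa$ as $\kappa\to\infty$. This is the rate of steepest descent, constant included. For the three-term method we prove $r_2=1-4/\kappa-(16/\sqrt3)\kappa^{-3/2}+O(\kappa^{-2})$. The correction has order $\kappa^{-3/2}$ for each fixed $m\ge2$, whereas $r_1\le1-4/\kappa-c\kappa^{-11/8}$. Hence the two-term method has a strictly better worst case than any fixed longer memory when $\kappa$ is large. Confining the exact three-term search to the intervals of Sun and Liu, with fixed parameters, improves the constant 4, but not beyond 8.

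## 1. Introduction

We study the problem
$$\min\{f(x):x\in R^n\},\tag{1}$$
where $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, $0<\mu<L$. We write $f\in\mathcal F_{\mu,L}$ and $\kappa=L/\mu$. For iterates $x_k$, put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$.

In [9], Miele and Cantrell minimized $f$ over the plane through $x_k$ spanned by $g_k$ and $s_{k-1}$. Cragg and Levy [1] allowed $m$ previous steps. Citing the good numerical record of this extension, Sun and Liu [10] proposed the three-term iteration
$$d_k=-g_k+\beta_kd_{k-1}+\alpha_kd_{k-2},\qquad x_{k+1}=x_k+\lambda_kd_k.\tag{2}$$
They confine $\beta_k,\alpha_k$ to explicit intervals, use an Armijo-like step, and prove global convergence without a rate.

In this paper, we ask what the extra memory guarantees when all coefficients are chosen to minimize the next function value. For steepest descent ($m=0$), de Klerk, Glineur and Taylor [4] found the worst-case rate
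$$r_0(\kappa)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2=1-\frac4\kappa+O(\kappa^{-2}).\tag{3}$$
With unlimited memory, exact search is an optimal method for smooth convex minimization [5]. Several negative results lie between these extremes. Crowder and Wolfe [2] showed that conjugate gradients with a nonstandard start can converge only linearly. Das Gupta et al. [3] computed bad examples of a few steps for the FR and PR methods.

The closest work is that of Kuruzov, Dorofeev and Gasnikov [8, Section 4.2]. For certain memories they construct runs of exact subspace methods in which the gap eventually shrinks by $(1-p/\kappa)^2$ per step, for instance with $p=3$. Their steps are multiples of the gradient. So it is known that exact subspace search can fail to accelerate.

We determine how much the memory gains. For every fixed $m$ our examples reach $p=2+o(1)$, which is best possible by (3). For $m=2$ we also find the next term exactly. That term separates the methods: for fixed $m\ge2$ and large $\kappa$, memory $m$ has a strictly worse worst case than memory one. The intervals of Sun and Liu exclude these examples, and we show that they improve the leading constant. All results concern exact search without restarts, and not the Armijo-like rule of [10].

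Section 2 defines the methods and Section 3 proves the upper bounds. Section 4 builds slow runs from periodic data. Section 5 supplies the data and collects the results.

## 2. The Memory Gradient Algorithms with Exact Search

The super-memory gradient algorithm (SM$_m$):

**Data:** $x_0\in R^n$, $k=0$, and $s_j=0$ for $j<0$.

**Step 1:** If $g_k=0$, stop.

**Step 2:** Let $x_{k+1}$ minimize $f$ on $x_k+\mathrm{span}\{g_k,s_{k-1},\dots,s_{k-m}\}$. Set $k:=k+1$ and return to Step 1.

Thus (SM$_1$) has two terms and (SM$_2$) has three. Define
$$r_m(\kappa)=\sup\ \limsup_{k\to\infty}\,(f_k-\min f)^{1/k},\tag{4}$$
where the supremum is over all $n$, all $x_0$ and all $f\in\mathcal F_{\mu,L}$ with $L/\mu\le\kappa$. A finite run counts as rate zero, so we consider infinite runs only. Optimality in Step 2 gives
$$\langle g_{k+1},g_k\rangle=0,\qquad\langle g_{k+l},s_k\rangle=0\quad(1\le l\le m+1).\tag{5}$$

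**Remark** Fix $\Delta_1,\Delta_2>0$. Let $\varphi_k,\bar\varphi_k$ be the angles that $g_k$ makes with $d_{k-1},d_{k-2}$. The intervals of [10] are
$$\frac{-1}{1+\Delta_1-\cos\varphi_k}\le\frac{\beta_k\|d_{k-1}\|}{\|g_k\|}\le\frac1{1+\Delta_1+\cos\varphi_k},\tag{6}$$
$$\frac{-1}{1+\Delta_2-\cos\bar\varphi_k}\le\frac{2+\Delta_1}{1+\Delta_1}\cdot\frac{\alpha_k\|d_{k-2}\|}{\|g_k\|}\le\frac1{1+\Delta_2+\cos\bar\varphi_k}.\tag{7}$$
By [10, Lemmas 1 and 2], there is $c_\Delta>0$, depending only on $\Delta_1,\Delta_2$, such that these directions satisfy
$$\langle g_k,d_k\rangle\le-c_\Delta\|g_k\|\,\|d_k\|<0.\tag{8}$$

The restricted three-term method (RTM) minimizes $f(x_{k+1})$ in (2) subject to $\lambda_k\ge0$, (6) and (7). Terms with negative indices are omitted. Its rate $r_\Delta(\kappa)$ is defined as in (4). The admissible steps form a closed convex cone, so $\langle g_{k+1},d\rangle\ge0$ for each admissible $d$, with equality for $d=s_k$. Hence both (RTM) and (SM$_m$) satisfy
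$$\langle g_{k+1},s_k\rangle=0,\qquad\langle g_{k+1},g_k\rangle\le0.\tag{9}$$

The next lemma is the interpolation theorem of Taylor, Hendrickx and Glineur [11, Theorem 4], extended to bounded families.

**Lemma 1** Let $1/\mu=1/\nu+1/L$. A bounded family of triples $(x_k,g_k,f_k)$ consists of points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $j,k$,
$$f_j-f_k-\langle g_k,x_j-x_k\rangle\ge\frac{\|g_j-g_k\|^2}{2L}+\frac\nu2\Big\|x_j-x_k-\frac{g_j-g_k}L\Big\|^2.\tag{10}$$

*Proof.* Necessity involves only two points and is in [11]. Conversely, put $y_k=x_k-g_k/L$ and
$$\Psi(y)=\sup_k\Big\{f_k-\frac{\|g_k\|^2}{2L}+\langle g_k,y-y_k\rangle+\frac\nu2\|y-y_k\|^2\Big\}.$$
This function is finite and $\nu$-strongly convex. By (10), the $k$th term attains the supremum at $y_k$, so $g_k\in\partial\Psi(y_k)$. The Moreau envelope $f(x)=\min_y\{\Psi(y)+\frac L2\|x-y\|^2\}$ belongs to $\mathcal F_{\mu,L}$ and has the required values and gradients. □

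Until the end of Section 3, we normalize so that $L=1$, $\mu=1/\kappa$ and $\min f=f(0)=0$. Put
$$D_k=f_k-f_{k+1},\qquad P_k=\tfrac12\|g_k+g_{k+1}\|^2,\qquad A_k=-\langle g_k,s_k\rangle,$$
$$N_k=\tfrac\mu2\|x_k\|^2,\qquad T_k=\langle g_k,x_k\rangle-f_k-N_k.$$
Strong convexity gives $N_k\le f_k$, $T_k\ge0$ and $\|g_k\|^2\ge2\mu f_k$. The following lemma combines the inequalities used in [4] and keeps their slack.

**Lemma 2** Suppose that (9) holds. Then $A_k\ge2P_k$ and
$$D_k-P_k\ge-2\langle g_k,g_{k+1}\rangle+\tfrac\mu2\|s_k-g_{k+1}+g_k\|^2\ge0.\tag{11}$$
Moreover, for $\tau>0$, put $e_k=g_k+g_{k+1}-2\mu\tau x_k$ and $U_k=f_k-(\tau-1)N_k$. Then
$$P_k=\tfrac12\|e_k\|^2+2\mu\tau(U_k+U_{k+1}+T_k+T_{k+1})-2\mu\tau^2(N_k-N_{k+1}).\tag{12}$$

*Proof.* Since $\nu\ge\mu$, inequality (10) for the pair $(k,k+1)$ gives (11). For the reverse pair it gives $A_k\ge D_k+\frac12\|g_{k+1}-g_k\|^2\ge2P_k$. For (12), expand $\|e_k\|^2$ and use $\langle g_{k+1},x_k\rangle=\langle g_{k+1},x_{k+1}\rangle$ and $\langle g_j,x_j\rangle=U_j+\tau N_j+T_j$. □

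## 3. Convergence Analysis

Each step of our methods is at least as good as an exact steepest descent step, so $x_k\to0$.

**Theorem 1** As $\kappa\to\infty$, uniformly in $m\ge2$,
$$r_m(\kappa)\le1-\frac4\kappa-\frac{16}{\sqrt3}\,\kappa^{-3/2}+O(\kappa^{-2}).$$

*Proof.* Define positive numbers $\sigma,\chi,\tau$ by
$$\tfrac{27}2\sigma^2+22\sigma\mu=\tfrac\mu2,\qquad\chi=1+2(\sigma-\mu),\qquad\tau-1=10\sigma\tau-2\mu\chi\tau^2.$$
Then $\sigma=\sqrt{\mu/27}+O(\mu)$ and $\tau=1+10\sigma+O(\mu)$. For large $\kappa$ we have $\sigma>\mu$ and $1<\tau<3/2$.

Let $\tilde e_k=2e_{k+2}+4e_{k+1}-e_k$. By (5), $s_k$ is orthogonal to $g_{k+1},g_{k+2},g_{k+3}$. Also $-2\mu\langle x_k,s_k\rangle=2(N_k-N_{k+1})+\mu\|s_k\|^2$. Therefore
$$\begin{aligned}\langle\tilde e_k,s_k\rangle&=A_k+10\tau(N_k-N_{k+1})-\mu\tau\big(7\|s_k\|^2+4\langle s_k,s_{k+1}\rangle\big)\\&\ge A_k+10\tau(N_k-N_{k+1})-\mu\big(18\|s_k\|^2+4\|s_{k+1}\|^2\big).\end{aligned}$$
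With $E_k=18\|e_k\|^2+6\|e_k+e_{k+1}\|^2$, expansion shows that
$$\|\tilde e_k\|^2+2\|e_{k+2}-e_{k+1}+e_k\|^2=27\|e_k\|^2+E_{k+1}-E_k.$$
Insert both relations into $\sigma\langle\tilde e_k,s_k\rangle\le\frac1{54}\|\tilde e_k\|^2+\frac{27}2\sigma^2\|s_k\|^2$. With $R_k=E_k/54+4\sigma\mu\|s_k\|^2\ge0$, the choice of $\sigma$ yields
$$\tfrac12\|e_k\|^2+\tfrac\mu2\|s_k\|^2\ge\sigma A_k+10\sigma\tau(N_k-N_{k+1})+R_k-R_{k+1}.\tag{13}$$

Let $B_k=2\mu\tau(U_k+U_{k+1})-2\mu\tau^2(N_k-N_{k+1})$. Lemma 2 gives
$$P_k\ge B_k+\tfrac12\|e_k\|^2,\qquad A_k\ge2B_k,\qquad D_k\ge P_k+\tfrac\mu2\|s_k\|^2-\mu A_k.$$
Together with (13), these imply
$$D_k\ge\chi B_k+10\sigma\tau(N_k-N_{k+1})+R_k-R_{k+1}.$$
Put $\Phi_k=U_k-R_k$ and $c=2\mu\tau\chi$. By the choice of $\tau$, the last inequality reads
$$\Phi_k-\Phi_{k+1}\ge c(U_k+U_{k+1}).$$
Since $U_k\ge f_k/2$ and $\Phi_k\to0$, we get $\Phi_k\ge cf_k/2$. Since $U_k\ge\Phi_k$, we get $(1+c)\Phi_{k+1}\le(1-c)\Phi_k$. Hence
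$$r_m\le\frac{1-c}{1+c}=1-4\mu(1+12\sigma)+O(\mu^2),$$
and $48/\sqrt{27}=16/\sqrt3$. □

The weights in $\tilde e_k$ are the coefficients of $2+4z-z^2$, which we recall as the extremal polynomial in a problem of D. J. Newman on partial sums of bounded polynomials.

For the rest of this section take $\tau=1$ and $V_k=f_k+2\mu N_k$. Then $f_k\le V_k\le(1+2\mu)f_k$, and (12) becomes
$$V_k-V_{k+1}=2\mu(f_k+f_{k+1})+(D_k-P_k)+\tfrac12\|e_k\|^2+2\mu(T_k+T_{k+1}).\tag{14}$$
Consider any block of $W\ge2$ consecutive steps, renumbered $x_0,\dots,x_W$. Call it *$\Lambda$-slow* if $V_W\ge(1-4\mu(W+\Lambda))V_0$. If a run has no such block, its rate is at most
$$(1-4\mu(W+\Lambda))^{1/W}\le1-4\mu(1+\Lambda/W).\tag{15}$$
Replacing $f(x)$ by $t^{-2}f(tx)$ preserves $\mu$ and $L$ and rescales the run. So we may assume $4\mu V_0=1$ when examining a block.

**Lemma 3** Suppose that (9) holds and $\mu W^2\le\Lambda\le\Lambda_0$, where $\Lambda_0$ is a small absolute constant. In a $\Lambda$-slow block with $4\mu V_0=1$,
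$$\sum_{k=0}^{W-1}\Big(D_k-P_k+|\langle g_k,g_{k+1}\rangle|+\|e_k\|^2+\mu(T_k+T_{k+1})+\mu\|s_k\|^2\Big)=O(\Lambda),\tag{16}$$
and, for indices within the block,
$$\tfrac12\le\|g_k\|\le2,\qquad\mu\|x_k\|\le1,\qquad\mu\|s_k\|=O(\Lambda),\qquad\|g_{k+2}-g_k\|=O(\sqrt\Lambda).\tag{17}$$
The implied constants are absolute.

*Proof.* By (14), $V_k$ decreases. Thus $V_k\ge V_0-W-\Lambda$, and so $4\mu f_k\ge1-O(\mu W)$. In particular, $\|g_k\|^2\ge2\mu f_k\ge1/4$.

Summing (14) shows that its last three terms total at most $\Lambda+O(\mu W^2)=O(\Lambda)$. By (11), the sums of $|\langle g_k,g_{k+1}\rangle|$ and of $\mu\|s_k-g_{k+1}+g_k\|^2$ are also $O(\Lambda)$.

Next, $\|2\mu x_k\|^2=8\mu N_k\le2$, so
$$\|g_k\|^2+\|g_{k+1}\|^2=\|e_k+2\mu x_k\|^2-2\langle g_k,g_{k+1}\rangle\le2+O(\sqrt\Lambda).$$
Hence $\|g_k\|\le2$ and $\sum\mu\|s_k\|^2=O(\Lambda+\mu W)=O(\Lambda)$. Finally, $\mu\|s_k\|=O(\sqrt{\mu\Lambda})=O(\Lambda)$ and $g_{k+2}-g_k=e_{k+1}-e_k+2\mu s_k$. □

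**Theorem 2**

(i) There is an absolute $c>0$ such that $r_1(\kappa)\le1-4/\kappa-c\kappa^{-11/8}$ for all large $\kappa$.

(ii) For fixed $\Delta_1,\Delta_2$, there is $c>0$ such that $r_\Delta(\kappa)\le1-(4+c)/\kappa$ for all large $\kappa$.

*Proof.* (i) Take $W=\lceil\mu^{-1/8}\rceil$ and $\Lambda=c_0\mu^{1/4}$, with $c_0>0$ small. By (15), it suffices to rule out a $\Lambda$-slow block. Suppose one exists. Lemma 3 applies for large $\kappa$.

Write $s_k=-\lambda_kg_k+b_ks_{k-1}$. By (5), Lemma 2 and (17), we have $A_k=\lambda_k\|g_k\|^2\ge1/2$ and $D_k\ge1/4$. There are two cases.

(a) *Some $b_k\le0$, with $1\le k\le W-2$.* Shift the indices so that $k=1$. By (5) and (17),
$$\langle g_0,g_3\rangle=\langle g_0-g_2,g_3-g_1\rangle=O(\Lambda).$$
By (5) and (16),
$$f_0-f_3=\tfrac12(\|g_0\|^2+\|g_3\|^2)+2P_1+O(\Lambda).$$
As $g_3$ is orthogonal to $s_1$ and $s_2$, inequality (10) for the pair $(0,3)$ gives
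$$-\langle g_3,s_0\rangle\le f_0-f_3-\tfrac12\|g_0-g_3\|^2\le A_1(1+O(\Lambda)).\tag{18}$$

Since $g_2$ is orthogonal to $g_1$ and $g_3$, and $g_1+g_2=e_1+2\mu x_1$,
$$\langle g_3-g_1,g_1\rangle=\langle g_3-g_1,e_1\rangle+2\mu\big(\langle g_3,x_3\rangle-\langle g_1,x_1\rangle\big)=O(\Lambda).$$
The last estimate uses Lemma 3, $\langle g_j,x_j\rangle=f_j+N_j+T_j$, $f_1-f_3=O(1)$ and $|N_3-N_1|\le\|s_1\|+\|s_2\|$. Now $\langle g_3,s_1\rangle=0$ yields
$$|b_1|\,\big(-\langle g_3,s_0\rangle\big)=\lambda_1\langle g_3,g_1\rangle\ge A_1(1-O(\Lambda)).$$
With (18), this gives $1+b_1\le O(\Lambda)$.

On the other hand, convexity gives
$$A_0(1+b_1)=\langle g_0,x_0-x_2\rangle\ge f_0-f_2\ge\tfrac12.$$
Also $A_0=\langle g_2-g_0,s_0\rangle=O(\Lambda/\sqrt\mu)$ by Lemma 3. Hence $1/2\le O(\Lambda^2/\sqrt\mu)=O(c_0^2)$, which is false for small $c_0$.

(b) *All $b_k>0$ for $1\le k\le W-2$.* Put
$$\psi_k=\frac{\langle e_{k+1},s_k\rangle}{\|s_k\|}=\frac{-2\mu\langle x_{k+1},s_k\rangle}{\|s_k\|}.$$
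Then $|\psi_k|\le\|e_{k+1}\|$ and
$$\|s_k\|\psi_k=\lambda_k\big(\|g_k\|^2-\langle g_k,e_k\rangle\big)+b_k\|s_{k-1}\|\psi_{k-1}-2\mu\|s_k\|^2.$$
Because $b_k>0$, the numbers $b_k\|s_{k-1}\|$ and $\|s_k\|$ differ by at most $\lambda_k\|g_k\|$. Therefore
$$\|s_k\|(\psi_k-\psi_{k-1})\ge A_k\Big(1-\frac{2\|e_k\|}{\|g_k\|}\Big)-2\mu\|s_k\|^2\ge\frac14.$$
By (16), there are $i\in[0,W/4]$ and $j\in[3W/4,W-2]$ with $\|e_{i+1}\|^2+\|e_{j+1}\|^2=O(\Lambda/W)$. Hölder's inequality gives
$$O\big(\sqrt{\Lambda/W}\big)\ge4(\psi_j-\psi_i)\ge\sum_{k=i+1}^j\frac1{\|s_k\|}\ge\frac{(W/2)^{3/2}}{\big(\sum_{k<W}\|s_k\|^2\big)^{1/2}}.$$
By (16) again, $\mu^{1/4}\le W^2\sqrt\mu=O(\Lambda)$. This too is false for small $c_0$.

(ii) Take $W=2$ and a small fixed $\Lambda$, and suppose that a block is $\Lambda$-slow. Put $\hat d=d_0/\|d_0\|$ and $t=1/(2+\Delta_1)$. Both directions $-g_1\pm t\|g_1\|\hat d$ are admissible at $x_1$, so
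$$t\|g_1\|\,|\langle g_2,\hat d\rangle|\le-\langle g_1,g_2\rangle=O(\Lambda).$$
By (17), $|\langle g_0,\hat d\rangle|=O(\sqrt\Lambda+\Lambda/t)$. By (8), it is at least $c_\Delta/2$. This is a contradiction for small $\Lambda$, and (15) completes the proof. □

## 4. Slow Runs for Strongly Convex Functions

Our runs are periodic up to geometric decay. Interpolation of periodic data was used for the heavy-ball method by Goujaud, Taylor and Dieuleveut [7]; see also the performance estimation approach of [6]. Here we must also reach the periodic regime from an empty memory.

**Lemma 4** Let $m\ge1$, $0<\rho<1$ and $L,\nu>0$. Let $a_k,\xi_k\in R^{m+2}$ be periodic in $k\in\mathbb Z$, with
$$\langle a_k,a_{k+1}\rangle=0,\qquad\langle a_k,\xi_{k-l}\rangle=\rho^l\quad(0\le l\le m+1).\tag{19}$$
Put $v_k=\big(a_k/\sqrt L,\ \sqrt\nu\,(\xi_k-a_k/L)\big)$. Suppose that $\|v_k\|\le1$ and that, with $n_k=(1-\|v_k\|^2)^{1/2}$,
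$$1-\langle a_k,\xi_j\rangle\ge\tfrac12\|v_j-v_k\|^2+\tfrac12(n_j-n_k)^2\qquad\text{for all }j,k.\tag{20}$$
Then (SM$_m$) has a run of rate $\rho^2$ on some $f\in\mathcal F_{\mu,L}$ on $R^{m+2}$, where $L/\mu=1+L/\nu$.

*Proof.* For $k\in\mathbb Z$, set $x_k=\rho^k\xi_k$, $g_k=\rho^ka_k$ and $f_k=\rho^{2k}/2$. The left side of (10) minus the right side is
$$\tfrac12\rho^{2j}n_j^2+\tfrac12\rho^{2k}n_k^2+\rho^{j+k}\big(\langle v_j,v_k\rangle-\langle a_k,\xi_j\rangle\big).$$
This is at least $\rho^{j+k}(n_jn_k+\langle v_j,v_k\rangle-\langle a_k,\xi_j\rangle)$. That is nonnegative by (20), because each $(v_k,n_k)$ is a unit vector.

Condition (19) gives (5), and (10) gives $\langle g_k,s_k\rangle\le f_{k+1}-f_k<0$. By triangularity, any $m$ consecutive steps are independent. Hence $g_k,s_{k-1},\dots,s_{k-m}$ are independent. They span the hyperplane $g_{k+1}^\perp$, which contains $s_k$. So the data obey Step 2.

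We now replace the data with $k<0$. Let $q_1,\dots,q_m$ be the Gram–Schmidt orthonormalization of $s_{-1},\dots,s_{-m}$, and fix $c\in(\mu,L)$. Keep the bounded family with $k\ge0$. For $i=1,\dots,m$ in turn, add
$$x_{-i}=x_{1-i}+M_iq_i,\qquad g_{-i}=cM_iq_i,\qquad f_{-i}=cM_i^2/2.$$
Between the new triple and any triple already present, in either order, the slack in (10) is
$$\tfrac\nu2(1-c/L)(c/\mu-1)M_i^2+O(M_i),$$
uniformly. So (10) persists when $M_i$ is large, and Lemma 1 supplies $f$. Letting $k\to\infty$ shows that $\min f=f(0)=0$.

Start (SM$_m$) at $x_{-m}$. At $x_{-i}$ the search space is $\mathrm{span}\{q_i,\dots,q_m\}$. It contains $x_{1-i}-x_{-i}$ and is orthogonal to $g_{1-i}$, so the next iterate is $x_{1-i}$. From $x_0$ onward the search spaces are the original ones, since $q_1,\dots,q_i$ span the same space as the original $s_{-1},\dots,s_{-i}$. The run therefore follows $x_k$ for all $k\ge0$. □

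We next describe the data needed in the limit $\rho\to1$. For $0<\theta\le1$, we make the following assumption.

**(P$_\theta$)** There are an odd integer $H\ge1$ and vectors $G_k=(1,(-1)^k,h_k)$ and $Z_k$ in $R^{m+2}$, with $h_{k+H}=-h_k$ and $Z_{k+2H}=Z_k$, such that $\gamma(k,l)=\langle G_k,Z_k-Z_{k+l}\rangle$ satisfies, for all $k\in\mathbb Z$:

(i) $\gamma(k,-l)=l$ for $1\le l\le m+1$;

(ii) $\gamma(k,l)>0$ unless $2H$ divides $l$, and $\gamma(k,l)\ge\theta$ for odd $l$.

The first two coordinates will carry the zigzag of steepest descent. In the other $m$ coordinates the gradient will be small and the steps comparatively long, so that this motion fills the memory.

**Lemma 5** If (P$_\theta$) holds, then $r_m(\kappa)\ge1-4/(\theta\kappa)-O(\kappa^{-3/2})$, with examples in $R^{m+2}$. The implied constant depends on the data in (P$_\theta$).

*Proof.* Let $u=(1,0,\dots,0)$ and $S_k=u+Z_k-Z_{k+1}$. Then $\langle G_k,S_k\rangle=1+\gamma(k,1)>0$, and $\langle G_{k+l},S_k\rangle=0$ for $1\le l\le m+1$. By triangularity, $G_k,\dots,G_{k+m+1}$ form a basis.

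Let $\delta>0$ be small, $\rho=1-\delta$ and $\varepsilon=\delta^{1/4}$. The sequence $\langle h_k,h_{k+1}\rangle$ has the odd period $H$. Therefore the equations
$$2(c_k+c_{k+1})=-\varepsilon^2\langle h_k,h_{k+1}\rangle$$
have an $H$-periodic solution $c_k=O(\varepsilon^2)$. Put
$$G'_k=(1+c_k,\ (-1)^k(1-c_k),\ h_k),\qquad J=\mathrm{diag}(1,1,\varepsilon,\dots,\varepsilon).$$
Then $\langle JG'_k,JG'_{k+1}\rangle=0$.

Define $S'_k$ by $\langle G'_{k+l},S'_k\rangle=\langle G_{k+l},S_k\rangle$ for $0\le l\le m+1$. This sequence is $2H$-periodic, and $S'_k=S_k+O(\varepsilon^2)$. Set
$$X_k=\delta\sum_{l\ge0}\rho^lS'_{k+l}.$$
Summation by parts gives $X_k=u+O(\varepsilon^2)$. Also $X_k-\rho X_{k+1}=\delta S'_k$, that is, $X_k-X_{k+1}=\delta(S'_k-X_{k+1})$. By periodicity,
$$X_k-X_j=\delta(Z_k-Z_j)+O(\delta^{3/2})\qquad\text{for all }j,k.$$

Now let $\xi_k=J^{-1}X_k$ and $a_k=JG'_k/\langle G'_k,X_k\rangle$. These satisfy (19) exactly, and
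$$1-\langle a_k,\xi_j\rangle=\delta\gamma(k,j-k)+O(\delta^{3/2}).$$
In the three blocks of coordinates,
$$\xi_k=\big(1+O(\varepsilon^2),\,O(\varepsilon^2),\,O(\varepsilon)\big),\qquad\xi_k-\xi_j=\big(O(\delta),\,O(\delta),\,O(\delta/\varepsilon)\big).$$
Hence
$$\|\xi_k\|^2=1+O(\sqrt\delta),\qquad\|\xi_j\|^2-\|\xi_k\|^2=O(\delta),\qquad\|\xi_j-\xi_k\|^2=O(\delta^{3/2}).$$
Further, $\|a_j-a_k\|^2$ is $4+O(\sqrt\delta)$ for odd $j-k$ and $O(\sqrt\delta)$ for even $j-k$.

Uniformly for $L\ge1/\delta$ and $\nu\le1$, we have $\|v_k\|^2=\nu\|\xi_k\|^2+O(\delta)$. Choose $\nu=1-C_1\sqrt\delta$ so that $n_k^2\ge\sqrt\delta$. As $n_j^2-n_k^2=O(\delta)$, we get $(n_j-n_k)^2=O(\delta^{3/2})$. The right side of (20) is thus $2/L+O(\delta^{3/2})$ for odd $j-k$ and $O(\delta^{3/2})$ for even $j-k$. Both sides vanish when $2H$ divides $j-k$.

By (ii), condition (20) holds for $L=\frac2{\theta\delta}(1+C_2\sqrt\delta)$, with $C_2$ large and $\delta$ small. Given a large $\kappa$, take $\delta=\frac2{\theta\kappa}(1+C_3\kappa^{-1/2})$ with $C_3$ large. Then $1+L/\nu\le\kappa$, and Lemma 4 gives $r_m(\kappa)\ge1-2\delta$. □

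## 5. Worst-case Examples

The first two examples verify (P$_\theta$). The last two apply Lemma 4 directly.

**Example 1** *For even $m\ge2$, (P$_1$) holds.*

Let $H=m+1$ and $y_0=(1,\dots,1)/\sqrt2\in R^H$, with coordinates numbered $0,\dots,m$. Obtain $y_{k+1}$ from $y_k$ by changing the sign of coordinate $k\bmod H$. Then $y_{k+H}=-y_k$, and
$$\langle y_k,y_k-y_{k+l}\rangle=|l|\qquad(|l|\le H).$$
Since $H$ is odd, the alternating sum of the coordinates of $y_k$ is $(-1)^k/\sqrt2$. So some invertible matrix $K$ satisfies $Ky_k=((-1)^k,h_k)$ for all $k$, with $h_k\in R^m$. Take $G_k=(1,Ky_k)$ and $Z_k=(0,K^{-T}y_k)$.

**Example 2** *For odd $m\ge3$, (P$_1$) holds. For $m=1$, (P$_\theta$) holds for every $\theta<1$.*

Let $0<\eta\le1/6$ and $M=3/\eta-2\ge16$. Define two 6-periodic sequences by
$$(w_0,\dots,w_5)=(2+\eta,\ 1,\ 2+2\eta,\ -2-\eta,\ -1,\ -2-2\eta),$$
$$(p_0,\dots,p_5)=(0,\ 1,\ 1,\ M+1,\ M+1,\ 0).$$
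Then $w_{t+3}=-w_t$ and $\sum_{t=0}^5w_tp_{t+1}=6$. Put
$$F_\sigma(n)=\sum_{t=\sigma}^{\sigma+n-1}\big(w_t(p_{t+1}-p_\sigma)-1\big).$$
We have $F_\sigma(0)=F_\sigma(6)=0$. Table 1 gives the other values, where $*$ denotes a number at least $M-1$.

Table 1: The values $F_\sigma(n)$

| $\sigma$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|---|
| 0 | $1+\eta$ | $1+\eta$ | $*$ | 2 | 1 |
| 2 | $*$ | $1-2\eta$ | $1-2\eta$ | 2 | 1 |
| 4 | $*$ | $*$ | $*$ | 2 | 1 |
| 1 | $-1$ | $*$ | $-2\eta$ | $-2\eta$ | 1 |
| 3 | $-1$ | $*$ | $*$ | $*$ | 1 |
| 5 | $-1$ | $\eta$ | $\eta$ | $*$ | 1 |

Let $H=3m$ and $t(j)=\lfloor j/m\rfloor+(j\bmod m)$. Then $t(j+m)=t(j)+1$ and $t(j)\equiv j\pmod2$. Let $u_j$ be the unit vectors of $R^m$, indexed modulo $m$. For each $k$, put
$$\sigma_i=t(k+i)+3k\quad(0\le i<m),\qquad h_k=(-1)^k\sum_{i=0}^{m-1}p_{\sigma_i}u_{k+i}.$$
Then $\sigma_i\equiv i\pmod2$ and $h_{k+H}=-h_k$.

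Writing $t=t(j)$, define $S_j=(y_j,z_j,-w_tu_j)$ by
$$y_j+z_j=w_tp_{t+1},\qquad y_j-z_j=w_{t+3}p_{t+4}.$$
Any $6m$ consecutive vectors $S_j$ sum to $6m\,u$, where $u=(1,0,\dots,0)\in R^{m+2}$. So $Z_0=0$ and $Z_{j+1}=Z_j+u-S_j$ define a $6m$-periodic sequence. For $j=k+i+qm$,
$$\langle G_k,S_j\rangle=w_{\sigma_i+q}\,(p_{\sigma_i+q+1}-p_{\sigma_i}).$$
Consequently, for $l=nm+r$ with $0\le n\le5$ and $0\le r<m$,
$$\gamma(k,l)=\sum_{i=0}^{m-1}F_{\sigma_i}(n_i),\qquad n_i=\begin{cases}n+1,&i<r,\\n,&i\ge r.\end{cases}$$

The last two columns of Table 1 give $\gamma(k,l)=6m-l$ for $5m-1\le l<6m$. By periodicity this is (i), and it gives (ii) in that range. For $m=1$, the first three rows give (ii) with $\theta=1-2\eta$. For $m\ge3$, three ranges remain.

(a) If $1\le l\le m$, then $\gamma\ge\lceil l/2\rceil(1+\eta)-\lfloor l/2\rfloor$. This is positive, and at least 1 for odd $l$.

(b) If $l=m+1$, which is even, then $\gamma\ge1-2\eta+(m-1)\eta/2>0$.

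(c) If $m+2\le l<5m$, then $1\le n_i\le5$ for all $i$, and $n_1\ge2$. The term $i=0$ is at least $1-2\eta$. Pair each odd $i$ with $i+1$. The pair contributes at least $\eta$ if $n_i=1$, and at least $1-4\eta$ otherwise. Hence $\gamma\ge2-6\eta\ge1$.

**Example 3** *For $m=2$, the bound of Theorem 1 is attained up to $O(\kappa^{-2})$.*

Identify $R^4$ with $R^2\times\mathbb C$. For small $\delta>0$, let $\rho=1-\delta$, $\omega=e^{i\pi/3}$, $t=\sqrt{2\delta/3}$, $\varepsilon^2=4t/3$ and $z^2=1+\varepsilon^2/2$. Take
$$a_k=\big(1,\ (-1)^kz,\ \varepsilon\omega^k\big),\qquad\xi_k=\big(\alpha,\ (-1)^k\beta/z,\ \zeta\omega^k/\varepsilon\big),$$
where $\alpha,\beta\in R$ and $\zeta\in\mathbb C$ solve the nonsingular Vandermonde system
$$\alpha+(-1)^l\beta+\mathrm{Re}(\zeta\omega^{-l})=\rho^l\qquad(l=0,1,2,3).$$
Then (19) holds. The identity $|l|=\frac32-\frac16(-1)^l-\frac43\cos\frac{l\pi}3$, valid for $|l|\le3$, shows that
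$$(\alpha,\beta,\zeta)=\big(1-\tfrac32\delta,\ \tfrac16\delta,\ \tfrac43\delta\big)+O(\delta^2),\qquad1-\langle a_k,\xi_{k+l}\rangle=|l|\delta+O(\delta^2)\quad(|l|\le3).$$

Let $L\ge2/\delta$. The norm $\|v_k\|$ does not depend on $k$, and it is at most 1 for $\nu=1-C_1\delta$ with $C_1$ large. By periodicity, we need (20) only for $1\le|j-k|\le3$. For $|j-k|=2,3$, its right side is at most $\delta+O(\delta^{3/2})$, so it holds. For $|j-k|=1$, its right side is
$$\frac{2+3\varepsilon^2/2}L+\frac{8\delta^2}{9\varepsilon^2}+O(\delta^2)=\frac{2(1+t)}L+\delta t+O(\delta^2).$$
So (20) holds with $L=\frac2\delta(1+2t+C_2\delta)$ and $C_2$ large.

Given a large $\kappa$, the choice $\delta=\frac2\kappa\big(1+\frac4{\sqrt{3\kappa}}+\frac{C_3}\kappa\big)$ with $C_3$ large makes $1+L/\nu\le\kappa$. Lemma 4 gives a run of rate
$$\rho^2=1-\frac4\kappa-\frac{16}{\sqrt3}\kappa^{-3/2}+O(\kappa^{-2}).$$

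**Example 4** *For all $\Delta_1,\Delta_2$, we have $r_\Delta(\kappa)\ge1-8/\kappa-O(\kappa^{-2})$.*

This example uses the idea of [8]. Let $m=2$ and $\rho=1-\delta$. Let $a_k$ run cyclically through an orthonormal basis of $R^4$, and put $\xi_k=\sum_{l=0}^3\rho^la_{k+l}$. Then (19) holds.

Take $1/L=\delta-C\delta^2$ and $\nu=(1-1/L)/4$. The norms $\|v_k\|$ are equal and at most 1. For $j\not\equiv k\pmod4$, the left side of (20) is at least $\delta$ and the right side is $1/L+O(\delta^2)$. So Lemma 4 applies for large $C$, with $1+L/\nu=4/\delta+O(1)$.

Since $\xi_k-\rho\xi_{k+1}=(1-\rho^4)a_k$, every step of the resulting run is a negative multiple of the gradient. This includes the two initial steps. Such steps are admissible for (RTM) and optimal in a larger set, so (RTM) produces the same run.

We can now collect the results.

**Theorem 3** As $\kappa\to\infty$:

(i) $r_m(\kappa)=1-(4+o(1))/\kappa$ for every fixed $m\ge1$;

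(ii) $r_m(\kappa)=1-4/\kappa-\Theta(\kappa^{-3/2})$ for every fixed $m\ge2$;

(iii) $r_2(\kappa)=1-4/\kappa-(16/\sqrt3)\kappa^{-3/2}+O(\kappa^{-2})$;

(iv) for fixed $\Delta_1,\Delta_2$, there is $c>0$ with $1-8/\kappa-O(\kappa^{-2})\le r_\Delta(\kappa)\le1-(4+c)/\kappa$.

*Proof.* The upper bounds are Theorems 1 and 2. Lemma 5 with Examples 1 and 2 gives the lower bound in (ii), and hence (i) for $m\ge2$. For $m=1$, Lemma 5 and Example 2 give $\limsup\kappa(1-r_1)\le4/\theta$ for every $\theta<1$. Examples 3 and 4 give the lower bounds in (iii) and (iv). □

**Corollary 1** Fix $m\ge2$ and $\Delta_1,\Delta_2>0$. For all sufficiently large $\kappa$,
$$r_\Delta(\kappa)<r_1(\kappa)<r_m(\kappa)<r_0(\kappa).$$

*Proof.* The first inequality follows from Theorem 3(i) and (iv). The second follows from Theorems 2(i) and 3(ii), since $11/8<3/2$. The third follows from Theorem 3(ii) and (3). □

Note that Corollary 1 compares worst cases, which may occur on different functions. It does not conflict with the numerical experience reported in [1, 10]. Two quantities remain undetermined: the leading constant for (RTM), and the exact order of $1-4/\kappa-r_1(\kappa)$, which is $o(1/\kappa)$ and at least $c\kappa^{-11/8}$.
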